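# Minimax estimation of random effects densities in linear mixed-effects models with individual sub-Gaussian noise laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $Y_{k,j}=\alpha_k+\beta_kt_j+\varepsilon_{k,j}$ for $N$ individuals observed at $J$ equally spaced times, with a step between $1/J$ and $J$. Given the individual, the errors are independent, centered and sub-Gaussian with a known bound. Their laws are otherwise unknown, differ between individuals and may depend arbitrarily on the random effects. For all $N$ and $J$, we determine up to constants the minimax integrated square risk over Sobolev balls for the densities of the intercept, of the slope and of the pair. The estimators attaining it do not use the regularity. The risk has the same order as with known Gaussian noise if and only if $\log N=O(J)$. If the noise law of each individual is constant in time, nothing changes for the intercept and the pair. For the slope, the condition then becomes $\log N=O(J!\,e^{-cJ})$ for some $c>0$, so that about $\log\log N/\log\log\log N$ visits are necessary and sufficient. For fixed $J$ the risks do not tend to zero, and we obtain the order of their limits.

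**Keywords.** Linear mixed-effects model, Random effect density, Nonclassical measurement error, Minimax rate, Adaptive estimation

**MSC subject classification** 62G07, 62C20

## 1. Introduction

In a longitudinal study, the distribution of the individual levels and trends is often the object of interest. The basic model for it is

$$Y_{k,j}=\alpha_k+\beta_kt_j+\varepsilon_{k,j},\qquad k=1,\dots,N,\quad j=1,\dots,J.\tag{1}$$

Comte and Samson [2012] estimate the densities $f_\alpha$ and $f_\beta$ of the random effects by deconvolution. They examine how the number $J$ of visits enters the risk and how to proceed when the noise is unknown, and they leave the joint density as an open problem.

Deconvolution requires a noise law shared by all individuals and independent of their random effects. This is a strong requirement. Patients who decline quickly may also fluctuate more, or more asymmetrically, than the others, and there is then no characteristic function to divide by. We ask how accurately the densities can be estimated without this requirement. Our assumptions are:

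- [A1] $J\ge2$ and $t_j=j\Delta$, with $1/J\le\Delta\le J$;
- [A2] individual $k$ carries unobserved probability laws $F_k=(F_{k,1},\dots,F_{k,J})$, the triples $(\alpha_k,\beta_k,F_k)$ are i.i.d. with an arbitrary joint distribution, and given these triples the $\varepsilon_{k,j}$ are independent with laws $F_{k,j}$;
- [A3] almost surely, $\int x\,dF_{k,j}(x)=0$ and $\int e^{x^2/\sigma^2}dF_{k,j}(x)\le2$, for a known bound $\sigma$.

Assumption [A1] covers both a fixed step and a fixed horizon. For some results we add that the noise law of an individual does not change with time:

- [A4] $F_{k,1}=\dots=F_{k,J}$.

Most nonparametric work keeps the noise independent of the random effects. This is the case for Dion [2014] and Mabon [2015] in model (1), for the density estimators of Arellano and Bonhomme [2012] and Botosaru and Powell [2026] in panel models, and for Delaigle et al. [2008] and Capitao-Miniconi et al. [2024] with repeated measurements. Delaigle and Meister [2008] and McIntyre and Stefanski [2011] treat heteroscedastic errors. Hu and Schennach [2008] prove identification under completeness conditions when the errors depend on the latent variable, the measurements being independent given that variable alone. Under [A2] the latent variable $F_k$ is infinite dimensional, and their result does not apply.

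Two lines of work are closer to ours. The first estimates the law of individual means in long panels by plug-in and bias correction (Okui and Yanagi [2020], Jochmans and Weidner [2024]). Okui and Yanagi allow individual laws and serial dependence, and prove asymptotic normality of a kernel estimator with bandwidth $N^{-1/5}$ when $N^2/J^3\to0$. The second concerns Bernoulli observations. Tian et al. [2017] and Vinayak et al. [2019] obtain the Wasserstein rates $1/J$ and $1/\sqrt{J\log N}$ for the law of the success probabilities, using the known binomial form. To our knowledge, no minimax rate is available when the individual noise laws are unspecified.

We find these rates for all $N$ and $J$. Let $\theta$ stand for $\alpha$, $\beta$ or $(\alpha,\beta)$, let $p\in\{1,2\}$ be its dimension and $b>0$ the Sobolev regularity of its density. Set

$$\tau=\begin{cases}J^{-1/2}&\text{if }\theta=\alpha\text{ or }(\alpha,\beta),\\ \Delta^{-1}J^{-3/2}&\text{if }\theta=\beta,\end{cases}\qquad \ell=\log\big(1+\tau^2N^{2/(2b+p)}\big).\tag{2}$$

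For $0<x\le J!$, set

$$\rho(x)=1\wedge\frac{\log(eJ!/x)}{J},\qquad \Psi(x)=x\rho(x),\tag{3}$$

and let $\Psi(x)=\Psi(J!)=(J-1)!$ for $x>J!$. The minimax integrated square risks have the following orders.

| Noise | Intercept or pair | Slope |
|---|---|---|
| known Gaussian, independent of the effects | $(\tau^2/\ell)^b$ | $(\tau^2/\ell)^b$ |
| individual and constant in time, [A1]–[A4] | $(\tau^2/(\ell\wedge J))^b$ | $(\tau^2/\Psi(\ell))^b$ |
| individual and varying in time, [A1]–[A3] | $(\tau^2/(\ell\wedge J))^b$ | $(\tau^2/(\ell\wedge J))^b$ |

The first line is a benchmark obtained by standard arguments. The other two are our main results. They give the number of visits from which knowing the noise, its being common to all individuals and its independence from the random effects no longer affect the worst-case rate.

Section 2 defines two estimators, and Section 3 bounds their risks and selects the frequencies. Section 4 treats the Gaussian benchmark. Section 5 states the minimax theorems, and Section 6 concludes. All proofs are in the Appendix.

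## 2. Definition of the estimators

### 2.1. Model and notations

We write $f^*(u)=\int e^{iu\cdot x}f(x)dx$, $\|\cdot\|$ for the $\mathbb L^2$ norm and $|\cdot|$ for the Euclidean norm. The product $u\cdot x$ is bilinear, also for complex vectors. For $b,L>0$, let $\mathcal A_b(L)$ be the set of densities on $\mathbb R^p$ with

$$\|f\|_b^2:=\int|f^*(u)|^2(1+|u|^2)^bdu\le L.$$

Only the target $\theta$ is required to have a density $f_\theta$. No moment condition is put on the random effects.

The constants $c,C>0$ may change from line to line. They never depend on $N$, $J$ or $\Delta$. Unless stated otherwise they may depend on $\sigma,b,L$, and $\asymp$ means equality up to such constants. We shall use three elementary facts:

- $J^{-5/2}\le\tau\le J^{-1/2}$;
- $\Psi(x)$ is nondecreasing and $\Psi(x)/x$ is nonincreasing;
- $\Psi(x)=x$ for $x\le J!\,e^{-J}$.

Let $Y_k,\varepsilon_k\in\mathbb R^J$ be the observations and errors of individual $k$. By [A2], [A3] and the inequality for sums of independent centered sub-Gaussian variables [Vershynin, 2018, Proposition 2.6.1], there is $C=C(\sigma)$ such that, for all nonzero $a\in\mathbb C^J$,

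$$\mathbb E\Big[\exp\Big(\frac{|a\cdot\varepsilon_k|^2}{C|a|^2}\Big)\,\Big|\,\alpha_k,\beta_k,F_k\Big]\le2.\tag{4}$$

Consequently $\mathbb Ee^{|a\cdot\varepsilon_k|}\le2e^{C|a|^2}$ and $\mathbb E|a\cdot\varepsilon_k|^q\le(C\sqrt q|a|)^q$ for $q\ge1$, also conditionally.

### 2.2. Estimator of $f_\theta^*$

Suppose $J\ge4$ and let $h=\lfloor J/4\rfloor$. For $j=1,\dots,2h$, the line through visits $j$ and $j+2h$ has slope and intercept

$$Z^\beta_{k,j}=\frac{Y_{k,j+2h}-Y_{k,j}}{2h\Delta},\qquad Z^\alpha_{k,j}=Y_{k,j}-t_jZ^\beta_{k,j}.$$

Let $Z_{k,j}\in\mathbb R^p$ collect the coordinates corresponding to $\theta$. Given the individual, the $Z_{k,j}$ are independent with mean $\theta_k$.

We use $\bar Z_k=h^{-1}\sum_{j=h+1}^{2h}Z_{k,j}$ as a pilot value and write $e^{iu\cdot\theta_k}=e^{iu\cdot\bar Z_k}e^{iu\cdot(\theta_k-\bar Z_k)}$. The second factor is estimated from the other half of the data through the identity

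$$e^z=\sum_{r\ge0}\pi_r(1+z/\lambda)^r,\qquad\pi_r=e^{-\lambda}\lambda^r/r!.$$

This is the Poisson estimator of the Monte Carlo literature (see Beskos et al. [2006]). With $\lambda=h/4$, we set

$$T_k(u)=e^{iu\cdot\bar Z_k}\sum_{r=0}^h\pi_r\prod_{j=1}^r\Big(1+\frac{iu\cdot(Z_{k,j}-\bar Z_k)}{\lambda}\Big).\tag{5}$$

Averages of the $T_k(u)$ estimate $f_\theta^*(u)$.

### 2.3. A second estimator of $f_\beta$ under [A4]

Let $\bar t$ be the mean of the times, and set

$$S=\Delta\sqrt{(J^3-J)/12},\qquad v=\big((t_j-\bar t)/S\big)_{1\le j\le J}.$$

Then $|v|=1$, $\max_j|v_j|\le\sqrt{3/J}$, and $S\asymp1/\tau$ for $\theta=\beta$. A *contrast* is a vector of $\mathbb R^J$ whose coordinates sum to zero. A *rearrangement* of a vector is obtained by permuting its coordinates.

Take rearrangements $a_1,\dots,a_M$ of one unit contrast $a$, such that the numbers $x_l=a_l\cdot v$ are distinct and nonzero. Each gives an estimator of the individual slope,

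$$\hat\beta_{k,l}=\frac{a_l\cdot Y_k}{Sx_l}=\beta_k+\frac1{x_l}\,\frac{a_l\cdot\varepsilon_k}{S}.$$

Under [A4], the law of $(\beta_k,a_l\cdot\varepsilon_k)$ does not depend on $l$. We thus see one unknown noise at $M$ known scales $1/x_l$, and we can extrapolate to scale zero. With the Lagrange weights $w_l=\prod_{l'\ne l}x_l/(x_l-x_{l'})$, define

$$\tilde f_{\beta,m}(x)=\frac1N\sum_{k=1}^N\sum_{l=1}^Mw_l\,\frac{\sin(m(x-\hat\beta_{k,l}))}{\pi(x-\hat\beta_{k,l})}.\tag{6}$$

The construction starts from the difference quotients of Comte and Samson [2012], whose noise is scaled by the inverse of the time lag. Extrapolation in the noise level is the SIMEX principle of Cook and Stefanski [1994], which Devanarayan and Stefanski [2002] apply to contrasts of replicates. The difficulty here is stability, since the weights explode when the $x_l$ are close to each other. The next lemma gives stable nodes, in any number up to a fixed fraction of $J!$.

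**Lemma 1.** *There are absolute constants $J_0$, $c_0>0$ and $C_0\ge1$ with the following property. If $J\ge J_0$ and $1\le M\le c_0J!$, there exist a unit contrast and $M$ rearrangements of it for which the $x_l$ are distinct and*

$$\min_l|x_l|\ge c_0\sqrt{\rho(M)},\qquad\sum_{l=1}^M|w_l|\le C_0^M.$$

From now on, (6) is computed with such contrasts. They depend only on $J$ and $M$.

## 3. Risk bounds and cutoff selection

### 3.1. Risk bound for the estimator of $f^*_\theta$

Let $B_1=\{|u|\le1\}$ and $B_m=\{m/2<|u|\le m\}$ for $m=2,4,8,\dots$ We write $\langle g,g'\rangle_m=\operatorname{Re}\int_{B_m}g\,\overline{g'}$.

**Lemma 2.** *Assume [A1]–[A3], $J\ge4$ and $f_\theta\in\mathbb L^2$. There are constants $c_1,C_1,c,C$ depending only on $\sigma$ such that the following holds. Let*

$$\mathcal M=\{m\in\{1,2,4,\dots\}:\tau^2m^2\le c_1J\},\qquad A_m=\exp(C_1\tau^2m^2).$$

*For $m\in\mathcal M$ and real $|u|\le m$,*

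$$|\mathbb ET_1(u)-f^*_\theta(u)|\le Ce^{-cJ},\qquad\mathbb E|T_1(u)|^2\le CA_m,\tag{7}$$

*and for two distinct individuals,*

$$\mathbb E\langle T_1,T_2\rangle_m^2\le C(1+\|f_\theta\|^2)\,m^{2p-1}A_m^2.\tag{8}$$

The variance factor $A_m$ has the form it would have in Gaussian deconvolution at noise level $\tau$. Inequality (8) gains a factor $1/m$ over the Cauchy–Schwarz bound. This gain is what permits adaptation without a logarithmic loss.

### 3.2. Cutoff selection

We use block thresholding (Hall et al. [1998]) with independent tests. Form eleven disjoint groups of $n=\lfloor N/11\rfloor$ individuals, and let $\bar T^{(0)},\dots,\bar T^{(10)}$ be the group averages of the $T_k$. An element $m\in\mathcal M$ is *kept* if

$$\langle\bar T^{(2r-1)},\bar T^{(2r)}\rangle_m>\operatorname{pen}(m):=\frac{m^pA_m^2}{n}\qquad\text{for each }r=1,\dots,5.$$

The estimator is

$$\hat f_\theta(x)=\frac1{(2\pi)^p}\sum_{m\text{ kept}}\int_{B_m}e^{-iu\cdot x}\,\bar T^{(0)}(u)\,du.\tag{9}$$

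We put $\hat f_\theta=0$ if $N<11$, if $J<4$ or if $\mathcal M$ is empty.

**Proposition 1.** *Assume [A1]–[A3], $N\ge11$, $J\ge4$, $\mathcal M\neq\emptyset$ and $f_\theta\in\mathbb L^2$. Then*

$$\mathbb E\|\hat f_\theta-f_\theta\|^2\le C\min_{m\in\mathcal M}\Big\{\int_{|u|>m}|f_\theta^*(u)|^2du+\frac{m^pA_m^2}{N}\Big\}+Ce^{-cJ},$$

*where the constants depend only on $\sigma$ and on an upper bound for $\|f_\theta\|$.*

### 3.3. Risk bound for the second estimator of $f_\beta$

**Proposition 2.** *Assume [A1]–[A4], $J\ge J_0$, $1\le M\le c_0J!$ and $f_\beta\in\mathbb L^2$. There is $c_2=c_2(\sigma)>0$ such that, for $m=c_2\sqrt{\Psi(M)}/\tau$,*

$$\mathbb E\|\tilde f_{\beta,m}-f_\beta\|^2\le\frac1{2\pi}\int_{|u|>m}|f^*_\beta(u)|^2du+\frac m\pi\Big(e^{-2M}+\frac{C_0^{2M}}{N}\Big).$$

The three terms are the truncation bias, the extrapolation bias and the variance.

Let $c_3=c_0\wedge(2+2\log C_0)^{-1}$, and enlarge $J_0$ so that $c_3J_0\ge1$. If $\log N>J\ge J_0$, we define $\tilde f_\beta$ as the estimator of Proposition 2 with

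$$M=\lfloor c_3(\log N\wedge J!)\rfloor.$$

Otherwise we set $\tilde f_\beta=\hat f_\beta$. Neither $\hat f_\theta$ nor $\tilde f_\beta$ uses $b$ or $L$.

## 4. Special case of Gaussian noise

For a class of models, the minimax risk is $\inf_{\hat f}\sup\mathbb E\|\hat f-f_\theta\|^2$. The supremum runs over the models of the class with $f_\theta\in\mathcal A_b(L)$. We denote this risk by $\mathcal R_\theta$ under [A1]–[A3] and by $\mathcal R^{\rm iid}_\theta$ under [A1]–[A4]. We denote it by $\mathcal R^{\rm G}_\theta$ when every $F_{k,j}$ is the known law $\mathcal N(0,\sigma^2/4)$. This law satisfies [A3], so

$$\mathcal R^{\rm G}_\theta\le\mathcal R^{\rm iid}_\theta\le\mathcal R_\theta.$$

**Proposition 3.** *Under [A1], for each of the three targets and all $N\ge1$, we have $\mathcal R^{\rm G}_\theta\asymp(\tau^2/\ell)^b$.*

This is Gaussian deconvolution with a small noise level, as in Fan [1991, 1992]. We prove it because we need uniformity in $\tau$.

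When $\tau^{-2}\le N^{1/(2b+p)}$, we have $\ell\asymp\log N$, and the rate for the slope is $(\Delta^2J^3\log N)^{-b}$. For fixed $\Delta$, the bound that Comte and Samson [2012, Proposition 3] obtain from consecutive differences is $(\log NJ)^{-b}$.

## 5. Minimax rates with unknown individual noise

**Theorem 1.** *Let $b,L,\sigma>0$. For all $N\ge1$, all $J,\Delta$ satisfying [A1], and $\theta=\alpha$, $\beta$ or $(\alpha,\beta)$,*

$$\mathcal R_\theta\asymp\Big(\frac{\tau^2}{\ell\wedge J}\Big)^b,$$

*and the estimator $\hat f_\theta$ attains this order. For $\theta=\alpha$ and $\theta=(\alpha,\beta)$, the risk $\mathcal R^{\rm iid}_\theta$ has the same order.*

Thus [A4] does not help for the intercept or the pair. For the slope, it raises the level at which $\ell$ saturates from $J$ to $(J-1)!$.

**Theorem 2.** *Let $b,L,\sigma>0$. For all $N\ge1$ and all $J,\Delta$ satisfying [A1],*

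$$\mathcal R^{\rm iid}_\beta\asymp\Big(\frac1{\Delta^2J^3\,\Psi(\ell)}\Big)^b,$$

*and the estimator $\tilde f_\beta$ attains this order.*

The lower bound shows that extrapolation along a single well chosen contrast is optimal among all procedures, including in the transition range $J!\,e^{-J}<\ell<J!$. Its proof builds a least favorable noise from a Weierstrass product over all rearrangements of the design.

**Corollary 1.** *Fix $b,L,\sigma$ and consider a sequence $(N,J,\Delta)$ satisfying [A1], with $N\to\infty$.*

1. *Each of $\mathcal R_\theta$ and $\mathcal R_\theta^{\rm iid}$ has the noise-free order $N^{-2b/(2b+p)}$ if and only if $\tau^2N^{2/(2b+p)}=O(1)$.*
2. *$\mathcal R_\theta=O(\mathcal R^{\rm G}_\theta)$ if and only if $\log N=O(J)$. The same holds for $\mathcal R^{\rm iid}_\alpha$ and $\mathcal R^{\rm iid}_{(\alpha,\beta)}$.*
3. *$\mathcal R^{\rm iid}_\beta=O(\mathcal R^{\rm G}_\beta)$ if and only if $\log N=O(J!\,e^{-cJ})$ for some $c>0$.*
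4. *If $J$ and $\Delta$ are fixed, then for $N$ large enough the risks $\mathcal R_\theta$ and $\mathcal R_\theta^{\rm iid}$ of the intercept and of the pair are of order $J^{-2b}$, while*
$$\mathcal R_\beta\asymp(\Delta^2J^4)^{-b},\qquad\mathcal R^{\rm iid}_\beta\asymp(\Delta^2J^2\,J!)^{-b}.$$

For example, take $b=2$ and a fixed step. The rate $N^{-4/5}$ of directly observed random effects needs $J$ of order $N^{2/5}$ for the intercept, and of order $N^{2/15}$ for the slope. By Stirling's formula, the threshold in item 3 is $J\sim\log\log N/\log\log\log N$.

The model with one unknown noise law satisfying [A3] and independent of the random effects lies between the classes defining $\mathcal R^{\rm G}_\theta$ and $\mathcal R^{\rm iid}_\theta$. Its minimax rate is therefore also $(\tau^2/\ell)^b$ under the conditions of items 2 and 3.

## 6. Conclusion

For centered sub-Gaussian errors, the usual assumptions of deconvolution can be exchanged for a slowly growing number of visits, with no loss in the worst-case rate. That number is logarithmic in $N$ in general. For the slope it is less than doubly logarithmic, provided that each individual keeps the same noise law over time.

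The results have limits. With $J$ fixed, uniform consistency is impossible in our classes. The estimators use the bound $\sigma$, and [A3] excludes Laplace tails. The constants have not been optimized, and those of Lemma 1 are too large for practical use. Heavier tails, serial dependence and a numerical choice of the contrasts remain to be studied.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

*Two inequalities.* Let $V$ be a uniformly random rearrangement of $v$. For $z\in\mathbb R^J$,

$$\mathbb Ee^{z\cdot V}\le\exp(24|z|^2/J).\tag{10}$$

Indeed, $\mathbb E\,z\cdot V=0$. Reveal the coordinates of $V$ in order of decreasing $|z_j|$. Two possible values at coordinate $j$ can be coupled by one transposition with a later coordinate, which changes $z\cdot V$ by at most $4\sqrt{3/J}\,|z_j|$. This bounds the martingale increments, and the Azuma–Hoeffding bound gives (10).

Next, if $Z$ is standard normal, $y\in\mathbb R$ and $s>0$, then

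$$\mathbb E\log^+\frac{|y|\vee s}{|y+sZ|}\le C.\tag{11}$$

This holds because the density of $(y+sZ)/(|y|\vee s)$ is bounded on $[-1/2,1/2]$ by an absolute constant. All constants in this proof are absolute.

*A biased rearrangement.* Let $\gamma=1/(768\log16)$ and

$$n=\lfloor\gamma\,(J\wedge\log(J!/M))\rfloor,\qquad r=\sqrt{n/J}.$$

For $J_0$ large and $c_0$ small, we have $1\le n\le J/12$ and $r^2\ge\gamma\rho(M)/4$.

Draw a rearrangement of $v$ uniformly among those whose coordinates $1,\dots,n$ are among the $\lfloor J/3\rfloor$ largest entries, and whose coordinates $n+1,\dots,2n$ are among the $\lfloor J/3\rfloor$ smallest. These form a fraction at least $16^{-n}$ of all rearrangements. Independently draw $U$ uniform on $\{1,\dots,n\}$, and exchange coordinates $j$ and $n+j$ for every $j\le U$. From now on $V$ denotes the result. For each value of $U$ the exchange is a bijection, so

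$$\mathbb P(V=v')\le16^n/J!\quad\text{for every rearrangement }v'.\tag{12}$$

Let $a^0$ have its first $n$ coordinates equal to $n^{-1/2}$, its next $n$ equal to $-n^{-1/2}$, and the others zero. Then $|a^0\cdot V|\le2\sqrt3\,r$. The top and bottom thirds of the entries of $v$ are at least $J^{-1/2}$ apart, so each exchange lowers $a^0\cdot V$ by at least $2r/n$. Using only the randomness of $U$, we get

$$\mathbb P(|a^0\cdot V-y|\le sr)\le s+1/n\qquad(y\in\mathbb R,\ s>0).$$

Since $J^{-1/2}=r/\sqrt n$, it follows that

$$\mathbb E\log^+\frac r{|a^0\cdot V-y|\vee J^{-1/2}}\le\int_0^{\log\sqrt n}\Big(e^{-x}+\frac1n\Big)dx\le2.\tag{13}$$

*Logarithmic energy.* Let $V_1,\dots,V_{2M}$ be independent copies of $V$. Let $G$ be an independent standard Gaussian vector in the space of contrasts. Put $a'=a^0+G/\sqrt J$ and $X_l=a'\cdot V_l$. Then $\mathbb E|a'|^2\le3$.

Given the $V_l$, the variable $X_1$ is normal with mean $a^0\cdot V_1$ and variance $1/J$. Hence $\mathbb E|X_1|\le Cr$, and $\mathbb E\log^+(r/|X_1|)\le C$ by (11) and (13).

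Likewise, $X_1-X_2$ is conditionally normal with mean $y=a^0\cdot(V_1-V_2)$ and standard deviation $s=|V_1-V_2|/\sqrt J$. We have $|y|\vee s\ge(|y|\vee J^{-1/2})(1\wedge|V_1-V_2|)$. So (11) and (13) give

$$\mathbb E\Big[\log^+\frac r{|X_1-X_2|};\,V_1\ne V_2\Big]\le C+\mathbb E\Big[\log^+\frac1{|V_1-V_2|};\,V_1\ne V_2\Big].$$

Distinct rearrangements are at distance at least $J^{-3/2}$. By (10) and (12),

$$\mathbb P(|V_1-V_2|<1)=\mathbb P(V_1\cdot V_2>1/2)\le16^ne^{-J/384}\le e^{-J/768}.$$

The last expectation is therefore bounded. With $\mathbb E|X_1|\le Cr$, we obtain

$$\mathbb E\Big[\log^+\frac{|X_1|}{|X_1-X_2|};\,V_1\ne V_2\Big]\le C.$$

*Selection.* Call an index $l$ good if

1. $V_l\ne V_{l'}$ for all $l'\ne l$;
2. $|a'|\le K$;
3. $|X_l|\ge r/K$;
4. $\sum_{l':V_{l'}\ne V_l}\log^+(|X_l|/|X_l-X_{l'}|)\le KM$.

By (12), the first condition fails with probability at most $2M16^n/J!\le2\sqrt{c_0}\le1/8$. By Markov's inequality, each of the others fails with probability at most $1/8$ when $K$ is a large absolute constant. The expected number of good indices is thus at least $M$.

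Fix a realization with at least $M$ good indices and retain $M$ of them. Let $a=a'/|a'|$, and let $a_l$ be the rearrangement of $a$ corresponding to $V_l$, so that $x_l=a_l\cdot v=a\cdot V_l$. Then $|x_l|\ge r/K^2$. The terms in the fourth condition are nonnegative, so the $x_l$ are distinct and $|w_l|\le e^{KM}$. Decreasing $c_0$ if necessary completes the proof. □

### A.2. Proof of Lemma 2

Drop the index $k$ and condition on $(\alpha,\beta,F)$. Write $Z_j=\theta+\eta_j$ and $\bar Z=\theta+\bar\eta$. Each $\eta_j$ is a linear function of $\varepsilon_j$ and $\varepsilon_{j+2h}$ with coefficients bounded by $C\sqrt J\tau$. Hence $\bar\eta$ is a linear function of $\varepsilon$ with coefficients of Euclidean norm at most $C\tau$.

We have $T(u)=e^{iu\cdot\theta}W(u)$, where $W$ is given by (5) with $\eta$ in place of $Z$. The function $W$ is entire. For $u\in\mathbb C^p$ with $|u|\le2m$, put $\delta=-u\cdot\bar\eta$. Then (4) applies to $\delta$ with $|a|\le C\tau m$.

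*Bias.* Let $u$ be real. Given $\bar\eta$, the factors in (5) are independent with mean $1+i\delta/\lambda$. The complete Poisson series sums to $e^{i\delta}$, so

$$\big|\mathbb E[W(u)\mid\bar\eta]-1\big|\le\sum_{r>h}\pi_r\Big(1+\frac{|\delta|}\lambda\Big)^r\le e^{-h}\sum_{r\ge0}\pi_re^r\Big(1+\frac{|\delta|}\lambda\Big)^r\le e^{-h/2+3|\delta|}.$$

By (4), $\mathbb Ee^{3|\delta|}\le2e^{C\tau^2m^2}\le2e^{h/4}$ when $c_1$ is small. This proves the first part of (7).

*Second moment.* Let $u$ be complex with $|u|\le2m$, and set $s^2=\max_j\mathbb E|u\cdot\eta_j|^2\le CJ\tau^2m^2$. Given $\bar\eta$, each factor has second absolute moment at most $(1+|\delta|/\lambda)^2+s^2/\lambda^2$. By Jensen's inequality for the weights $\pi_r$,

$$\mathbb E\big[|W(u)|^2\mid\bar\eta\big]\le\exp\Big(4|\delta|+\frac{|\delta|^2+s^2}\lambda\Big).$$

For $c_1$ small, (4) gives $\mathbb Ee^{2|\delta|^2/\lambda}\le2$. The Cauchy–Schwarz inequality then yields $\mathbb E|W(u)|^2\le CA_m$ for a suitable $C_1$, which completes (7). Cauchy's formula on circles of radius $m$ also gives $\mathbb E|\nabla W(u)|^2\le CA_m/m^2$ for real $|u|\le m$.

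*Two individuals.* Condition on both triples, and put $d=\theta_1-\theta_2$ and $H=W_1\overline{W_2}$. By the divergence theorem,

$$|\langle T_1,T_2\rangle_m|\le\Big|\int_{B_m}e^{iu\cdot d}H(u)du\Big|\le\min\Big\{\int_{B_m}|H|,\ \frac1{|d|}\Big(\int_{\partial B_m}|H|+\int_{B_m}|\nabla H|\Big)\Big\}.$$

Minkowski's inequality and the conditional independence of $W_1$ and $W_2$ give

$$\mathbb E\langle T_1,T_2\rangle_m^2\le Cm^{2p}A_m^2\ \mathbb E\big[1\wedge(m|d|)^{-2}\big].$$

The density of $d$ is bounded by $\|f_\theta\|^2$. For $p=1$, the last expectation is at most $4\|f_\theta\|^2/m$. For $p=2$, it is at most $\mathbb P(|d|\le m^{-1/2})+1/m\le(\pi\|f_\theta\|^2+1)/m$. This proves (8). □

### A.3. Proof of Proposition 1

Fix $m\in\mathcal M$ and work in the real Hilbert space with inner product $\langle\cdot,\cdot\rangle_m$ and norm $|\cdot|_m$. Let $\mu=\mathbb ET_1$ and let $\Sigma$ be the covariance operator of $T_1$. Write $P=\operatorname{pen}(m)$ and $\gamma=m^{-1/2}/A_m\le1$.

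By (7), $\operatorname{tr}\Sigma\le Cm^pA_m$. The operator $\Sigma$ is dominated by $\mathbb E\,T_1\otimes T_1$, whose squared Hilbert–Schmidt norm is $\mathbb E\langle T_1,T_2\rangle_m^2$. So (8) gives $\|\Sigma\|_{HS}/n\le C\gamma P$.

The five test statistics are independent. Each has mean $|\mu|_m^2$ and variance

$$\frac{2\langle\mu,\Sigma\mu\rangle_m}n+\frac{\|\Sigma\|_{HS}^2}{n^2}\le C\big(\gamma P|\mu|_m^2+\gamma^2P^2\big).$$

They are also independent of $\bar T^{(0)}$, so

$$e_m:=\mathbb E\big|\mathbf 1_{\{m\text{ kept}\}}\bar T^{(0)}-\mu\big|_m^2=\mathbb P(m\text{ kept})\frac{\operatorname{tr}\Sigma}n+\mathbb P(m\text{ not kept})\,|\mu|_m^2.$$

We distinguish three cases, using Chebyshev's inequality in the first and the last.

- If $|\mu|_m^2\le P/2$, then $\mathbb P(m\text{ kept})\le C\gamma^5$. As $p\le2$, we get $e_m\le|\mu|_m^2+Cm^{-1/2}/n$.
- If $P/2<|\mu|_m^2\le2P$, then $e_m\le CP$.
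- If $|\mu|_m^2>2P$, then $\mathbb P(m\text{ not kept})\le CP/|\mu|_m^2$, and again $e_m\le CP$.

In all cases, $e_m\le C(|\mu|_m^2\wedge\operatorname{pen}(m))+Cm^{-1/2}/n$.

Now fix $m_0\in\mathcal M$ and sum over $m$. For $m\le m_0$ use $\operatorname{pen}(m)$, whose sum is at most $2\operatorname{pen}(m_0)$. For $m>m_0$ use $|\mu|_m^2$. The remainders sum to at most $C/n\le C\operatorname{pen}(m_0)$.

Finally, the union of the $B_m$ has volume at most $CJ^6$. By (7), replacing $\mu$ by $f_\theta^*$ on this set costs a constant factor and an additive term $Ce^{-cJ}$. Parseval's formula concludes. □

### A.4. Proof of Proposition 2

Fix $|u|\le m$ and let $g(s)=\mathbb E\exp(iu\beta_1+isu\,a\cdot\varepsilon_1/S)$. Then $g(0)=f^*_\beta(u)$, and [A4] gives $g(1/x_l)=\mathbb Ee^{iu\hat\beta_{1,l}}$.

The sum $\sum_lw_lg(1/x_l)$ is the value at $0$ of the polynomial interpolating $g$ at the points $1/x_l$. The Hermite–Genocchi form of the remainder is valid for complex-valued functions. With (4) and Lemma 1, it gives

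$$\Big|g(0)-\sum_lw_lg(1/x_l)\Big|\le\frac{\sup|g^{(M)}|}{M!\prod_l|x_l|}\le\frac{(Cm\sqrt M/S)^M}{M!\,\big(c_0\sqrt{\rho(M)}\big)^M}\le\Big(\frac{C\tau m}{\sqrt{\Psi(M)}}\Big)^M.$$

This is at most $e^{-M}$ when $c_2$ is small. The variance of $N^{-1}\sum_{k,l}w_le^{iu\hat\beta_{k,l}}$ is at most $C_0^{2M}/N$. Integrate over $[-m,m]$ and apply Parseval's formula. □

### A.5. Proof of Proposition 3

We use twice the identity and the inequalities

$$\frac1N\Big(\frac{\sqrt\ell}\tau\Big)^{2b+p}=\Big(\frac\ell{e^\ell-1}\Big)^{b+p/2},\qquad e^{-\ell}\le\frac\ell{e^\ell-1}\le e^{-\ell/2}.\tag{14}$$

In particular,

$$m^pe^{\ell/4}/N\le m^{-2b}\qquad\text{for }0<m\le\sqrt\ell/\tau.\tag{15}$$

*Upper bound.* The least squares estimator of $\theta_k$ equals $\theta_k$ plus an independent Gaussian vector, with known covariance matrix of norm at most $C\tau^2$. Deconvolution with cutoff $m$ has risk at most $Cm^{-2b}+Cm^pe^{C\tau^2m^2}/N$. Take $m=c\sqrt\ell/\tau$ with $c$ small, and use (15).

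*Lower bound.* Here and in the next two proofs, $f_0$ is a product of $p$ Cauchy densities whose scale is so large that $\|f_0\|_b^2\le L/4$.

Let $s=\sigma/2$. For $\theta=\alpha$, take $\beta=0$. For $\theta=\beta$, take $\alpha=-\beta\bar t$. For the pair, reveal the $\beta_k$ to the statistician. By sufficiency, it is enough in each case to treat the experiment in which $\theta_k$ is observed with an independent $\mathcal N(0,s^2\tau^2)$ error added to its first coordinate.

Let $\psi$ be the Meyer wavelet. It is a real Schwartz function with orthonormal integer translates, and $\psi^*$ is supported in $\{1\le|u|\le9\}$. For an integer $m\ge1$ and $j\in\{1,\dots,m\}^p$, put $\psi_j(x)=\prod_r\psi(mx_r-j_r)$. Define

$$f_e=f_0+\kappa m^{-b}\sum_je_j\psi_j,\qquad e_j=\pm1.$$

We have $\sum_j|\psi_j|\le Cf_0$ and $\|\sum_je_j\psi_j\|_b\le Cm^b$. So for a small constant $\kappa$, all $f_e$ belong to $\mathcal A_b(L)$ and satisfy $f_e\ge f_0/2$. Since $\tau\le1$, the density of one observation is at least $c\prod_r(1+x_r^2)^{-1}$.

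Let $w=s\tau m$, and let $\psi^w$ be the convolution of $\psi$ with $\mathcal N(0,w^2)$. Parseval's formula gives

$$\int(1+y^2)\psi^w(y)^2dy\le C(1+w^4)e^{-w^2}\le Ce^{-w^2/2}.$$

Change variables by $y_r=mx_r-j_r$, for which $1+x_r^2\le3(1+y_r^2)$. For two sign vectors differing in one place, the $\chi^2$ divergence of one observation is then at most $C\kappa^2m^{-2b-p}e^{-w^2/2}$.

Take $m=\lceil K\sqrt\ell/\tau\rceil$ with $K=1\vee(\sqrt{2b+p}/s)$. By (14), the divergence is at most $C\kappa^2/N$. Assouad's lemma [Tsybakov, 2009, Theorem 2.12] bounds the risk below by $cm^{-2b}$. Finally $m\le C\sqrt\ell/\tau$, because $\ell\ge\log(1+\tau^2)\ge\tau^2/2$. □

### A.6. Proof of Theorem 1

*Upper bound.* Let $m_*=c\sqrt{\ell\wedge J}/\tau$, with $c^2=1\wedge c_1\wedge(8C_1)^{-1}$.

If $N<11$, $J<4$ or $m_*<1$, the claimed rate is bounded below by a constant. The risk is bounded above, either because $\hat f_\theta=0$ or by Proposition 1 with $m=1$.

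Otherwise, choose $m\in\mathcal M$ with $m_*/2<m\le m_*$. Then $A_m^2\le e^{\ell/4}$, and by (15) the minimum in Proposition 1 is at most $Cm^{-2b}$. Since $m\le J^3$, the term $e^{-cJ}$ is also at most $Cm^{-2b}$.

*Lower bound.* In view of Proposition 3, it remains to prove the bound $c(\tau^2/J)^b$. We match moments, as Tian et al. [2017] do in the binomial model.

Cut $[0,1]$ into $K$ equal cells, with $K=\lceil2/\sigma\rceil$ for $\theta=\alpha$ and $K=\lceil2J\Delta/\sigma\rceil$ for $\theta=\beta$. If $\theta$ falls in a cell, let $\theta'_1,\dots,\theta'_J$ be conditionally independent with mean $\theta$, each equal to one of the two endpoints of the cell. If $\theta\notin[0,1]$, let $\theta_j'=\theta$.

For $\theta=\alpha$, set $\varepsilon_j=\alpha'_j-\alpha$, and take $\beta$ independent with the Cauchy density $f_0$. For $\theta=\beta$, set $\alpha=0$ and $\varepsilon_j=t_j(\beta_j'-\beta)$. In both cases $|\varepsilon_j|\le\sigma/2$, so [A2] and [A3] hold. In the first case [A4] holds too.

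On each cell, the conditional law of $(\theta'_j)_j$ is a polynomial of degree at most $J$ in $\theta$. Hence the law of the data is unchanged if we add to $f_\theta$ a function supported in $[0,1]$ and orthogonal, on each cell, to the polynomials of degree at most $J$.

Let $\chi\ne0$ be smooth and supported in $(0,1)$. Put $m=K(2J+2)\asymp\sqrt J/\tau$ and

$$g(x)=\sum_{j=0}^{m-1}e_j\chi(mx-j).$$

In each cell, orthogonality imposes $J+1$ homogeneous linear constraints on $2J+2$ coefficients. Choose an extreme point of the set of solutions in $[-1,1]^{2J+2}$. At least $J+1$ of its coordinates equal $\pm1$, so $\|g\|\ge c$. Moreover $\sup|g|\le C$ and $\|g^{(r)}\|\le C_rm^r$ for every integer $r$. Hölder's inequality then gives $\|g\|_b\le Cm^b$.

For $\kappa$ small, $f_0$ and $f_0+\kappa m^{-b}g$ belong to $\mathcal A_b(L)$ and give the same law to the data. The risk is therefore at least $cm^{-2b}$. For the pair, use the two models built for $\alpha$. Their joint densities are these two densities multiplied by $f_0(\beta)$, and the same estimates apply. □

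### A.7. Proof of Theorem 2

**Upper bound.** If $\log N\le J$, then $\ell\le3J$. If $J<J_0$, then $\Psi(\ell)\le\ell\wedge J_0!$. In both cases $\Psi(\ell)\le C(\ell\wedge J)$, and Theorem 1 suffices.

Suppose $\log N>J\ge J_0$. The choice of $c_3$ gives $C_0^{2M}/N\le e^{-2M}$ and $M\ge c_3J/2$. Hence $m\le C\sqrt MJ^{5/2}\le CM^3$, and $me^{-2M}\le Cm^{-2b}$. Proposition 2 bounds the risk by $C(\tau^2/\Psi(M))^b$. Since $\ell\le3\log N$, we have $\ell\wedge J!\le CM$, and so $\Psi(\ell)\le C\Psi(M)$.

**Lower bound.** We first turn a signed exchangeable perturbation into two models satisfying [A4]. This is a version, with control of the tails, of the signed de Finetti representation (Kerns and Székely [2006]).

**Lemma 3.** *Let $\nu(\beta,x)$ be a real integrable function on $\mathbb R\times\mathbb R^J$, symmetric in the coordinates of $x$. Suppose that $g(\beta)=\int\nu(\beta,x)dx$ has integral zero and that, for all $\beta$,*

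$$(4e)^J\int e^{4|x|^2/\sigma^2}|\nu(\beta,x)|dx\le f_0(\beta).$$

*Then there are two models satisfying [A2]–[A4], with slope densities $f_0+g$ and $f_0$, whose laws of $Y_1$ differ by the image of $\nu(\beta,x)d\beta\,dx$ under $(\beta,x)\mapsto\beta Sv+x$.*

*Proof.* For $x\in\mathbb R^J$ and $I\subset\{1,\dots,J\}$, put

$$q_j=J^{-1}e^{-4x_j^2/\sigma^2},\qquad G_{x,I}=\delta_0+\sum_{j\in I}q_j\delta_{x_j}.$$

This measure has mass between $1$ and $2$. Let $\bar G_{x,I}$ be its normalization and $\mu$ the mean of the latter. We have $\int e^{4y^2/\sigma^2}d\bar G_{x,I}\le2$, and $e^{4\mu^2/\sigma^2}\le2$ by Jensen's inequality. Therefore

$$\int e^{(y-\mu)^2/\sigma^2}d\bar G_{x,I}(y)\le e^{2\mu^2/\sigma^2}\int e^{2y^2/\sigma^2}d\bar G_{x,I}(y)\le2.$$

So the centered version of $\bar G_{x,I}$ satisfies [A3].

By inclusion and exclusion,

$$\sum_I(-1)^{J-|I|}G_{x,I}^{\otimes J}=\Big(\prod_jq_j\Big)\sum_\pi\delta_{\pi x},$$

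where $\pi$ runs over the permutations of the coordinates. Thus $(J!)^{-1}\sum_\pi\delta_{\pi x}=\sum_I\lambda_{x,I}\bar G_{x,I}^{\otimes J}$, with $\sum_I\lambda_{x,I}=1$ and

$$\sum_I|\lambda_{x,I}|\le\frac{4^JJ^J}{J!}e^{4|x|^2/\sigma^2}\le(4e)^Je^{4|x|^2/\sigma^2}.$$

Let $\Lambda^\pm$ be the images of $(\nu(\beta,x)\lambda_{x,I})^\pm d\beta\,dx$, summed over $I$, under $(\beta,x,I)\mapsto(\beta,\bar G_{x,I})$. The $\beta$-marginal of $\Lambda^-$ has a density $d\le f_0$, and that of $\Lambda^+$ has density $d+g$. Add to both the measure $(f_0-d)(\beta)d\beta$ carried by the pairs $(\beta,\delta_0)$. This gives two probability laws for a pair $(\beta,\bar G)$, with slope densities $f_0+g$ and $f_0$.

In each, let the noise law be the centered version of $\bar G$, and let $\alpha$ be the mean of $\bar G$ minus $\beta\bar t$. Then $Y_1-\beta Sv$ has conditional law $\bar G^{\otimes J}$. As $\nu$ is symmetric, the two laws of $(\beta,Y_1-\beta Sv)$ differ exactly by $\nu$. □

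If $\ell\le J!\,e^{-J}$, then $\Psi(\ell)=\ell$ and Proposition 3 gives the result. Assume from now on that $\ell>J!\,e^{-J}$. Then $1+\log J\le C\ell$, and (2) gives $\log N\le(b+1)(\ell+5\log J)\le C\ell$. Define

$$D=\lceil\ell+\log N\rceil\wedge J!,\qquad q=2+\lceil\log(J!/D)\rceil.$$

We have $\ell\wedge J!\le D\le C\ell$, and hence

$$J!\,e^{-J}\le\Psi(\ell)\le\Psi(D)\le C\Psi(\ell).\tag{16}$$

*Step 1: a symmetric entire function.* Let $E(x)=(1-x)\exp(\sum_{k=1}^{q-1}x^k/k)$. For $z\in\mathbb C^J$, set

$$Q(z)=\prod_{v'}E(v'\cdot z),\qquad R(z)=\frac{Q(z)}{1-v\cdot z},$$

where $v'$ runs over the $J!$ rearrangements of $v$. Both functions are entire with real Taylor coefficients, and $Q$ is symmetric. Let $Q_k$ and $R_k$ be their homogeneous parts of degree $k$. Then $Q_0=R_0=1$ and

$$Q_k=R_k-(v\cdot z)R_{k-1}\qquad(k\ge1).\tag{17}$$

If $D=J!$, then $q=2$. Since $\sum_{v'}v'=0$, we then have $Q=\prod_{v'}(1-v'\cdot z)$. In that case $R$ has degree $J!-1$, so $R_D=0$.

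Treating $|x|\le1/2$ and $|x|>1/2$ separately shows that

$$\log|E(x)|\le2|2x|^q,\qquad\log|E(x)/(1-x)|\le1+2|2x|^q.$$

By (10) and the bound $|v'\cdot z|\le|z|$, the mean of $|v'\cdot z|^q$ over $v'$ is at most $(C|z|\sqrt{1\wedge(q/J)})^q$. Since $q\le3\log(eJ!/D)$, this is at most $(C_3\sqrt{\rho(D)}\,|z|)^q$ for an absolute constant $C_3$.

Put $r=1/(2eC_3\sqrt{\rho(D)})$. For $|z|\le r$,

$$\log\big(|Q(z)|\vee|R(z)|\big)\le1+2J!\,e^{-q}(|z|/r)^q\le1+D|z|^2/r^2.$$

Cauchy's estimate at radius $r\sqrt{k/D}$ gives, for $1\le k\le D$,

$$\sup_{|z|=1}\big(|Q_k(z)|\vee|R_k(z)|\big)\le e^{k+1}(D/k)^{k/2}r^{-k}.\tag{18}$$

*Step 2: derivatives of the Gaussian density.* Let $\varphi$ be the standard Gaussian density on $\mathbb R^J$, and let $\zeta$ be a standard complex Gaussian vector in $\mathbb C^J$. Let $P=\sum_{|\gamma|=k}p_\gamma z^\gamma$ be homogeneous of degree $k$. Orthogonality of the Hermite polynomials gives

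$$\int\frac{(P(\nabla)\varphi)^2}\varphi=\sum_\gamma p_\gamma^2\,\gamma!=\mathbb E|P(\zeta)|^2\le\sup_{|z|=1}|P(z)|^2\ \mathbb E|\zeta|^{2k}$$

when the $p_\gamma$ are real. We have $\mathbb E|\zeta|^{2k}=k!\binom{J+k-1}k\le2^J(2k)^k$ and $\int e^{|y|^2/4}\varphi=2^{J/2}$. By the Cauchy–Schwarz inequality and (18), for $P\in\{Q_k,R_k\}$ and $0\le k\le D$,

$$\int e^{|y|^2/8}|P(\nabla)\varphi(y)|dy\le e\,2^J\big(C_4\sqrt{\Psi(D)}\big)^k,\tag{19}$$

with an absolute constant $C_4$.

*Step 3: the perturbation.* Let $s=\sigma/\sqrt{32}$ and

$$m=1\vee\big(4eC_4\sqrt{\Psi(D)}\,S/s\big).$$

By (16), $m\asymp\sqrt{\Psi(\ell)}/\tau$ and $m^2\ge cJ!\,e^{-J}$. The factorial dominates every exponential, so

$$m^{-b}(8e)^J\le C\quad\text{uniformly in }J.\tag{20}$$

Let $\chi$ be a real even Schwartz function with $\|\chi\|=1$ and $\chi^*$ supported in $[-1,1]$. Put $g_0(\beta)=\chi(\beta)\cos(2m\beta)$. Its Fourier transform is supported in $\{2m-1\le|u|\le2m+1\}$, where $|u|\ge m$. So $\int g_0=0$, $\|g_0\|^2=1/2$ and $\|g_0\|_b\le Cm^b$.

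Define real Schwartz functions $g_k$ by $g_k^*(u)=(-ius/S)^{-k}g_0^*(u)$. Then $(s/S)g_k'=g_{k-1}$. Bounding the $\mathbb L^1$ norms of $g_k^*$ and of its second derivative gives

$$|g_k(\beta)|\le\frac{C(k+1)^2}{1+\beta^2}\Big(\frac S{sm}\Big)^k\le\frac C{1+\beta^2}\big(eC_4\sqrt{\Psi(D)}\big)^{-k},\tag{21}$$

where we used $(k+1)^2\le4^k$. Set

$$\nu(\beta,y)=\sum_{k=0}^Dg_k(\beta)\,Q_k(\nabla)\varphi(y).$$

This function is symmetric in $y$, and $\int\nu(\beta,y)dy=g_0(\beta)$. By (19) and (21),

$$\int e^{|y|^2/8}|\nu(\beta,y)|dy\le\frac{C\,2^J}{1+\beta^2}.$$

In the variable $x=sy$, the weight $e^{|y|^2/8}$ equals $e^{4|x|^2/\sigma^2}$. By (20), Lemma 3 applies to the measure $\kappa m^{-b}\nu(\beta,y)d\beta\,dy$, written in this variable, when $\kappa$ is a small constant. It gives two models whose slope densities $f_0$ and $f_0+\kappa m^{-b}g_0$ belong to $\mathcal A_b(L)$.

*Step 4: the two models are nearly indistinguishable.* Their laws of $Y_1$ differ by the image of $\kappa m^{-b}\nu$ under $(\beta,y)\mapsto\beta Sv+sy$. The operator

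$$\mathcal D=(s/S)\,\partial_\beta-v\cdot\nabla_y$$

differentiates along the kernel of this map. Hence $\mathcal D\Xi$ has image zero for every Schwartz function $\Xi$. By (17),

$$\nu=\mathcal D\Big[\sum_{k=0}^{D-1}g_{k+1}\,R_k(\nabla)\varphi\Big]+g_D\,R_D(\nabla)\varphi.$$

Only the last term contributes to the image. It vanishes if $D=J!$. Otherwise $D\ge\log N$, and (19)–(21) bound the total variation distance between the two laws of $Y_1$ by

$$C\kappa m^{-b}2^Je^{-D}\le C\kappa/N.$$

For $\kappa$ small, the two laws of the whole sample are within total variation distance $1/2$. Le Cam's two-point bound [Tsybakov, 2009, Theorem 2.2] gives

$$\mathcal R_\beta^{\rm iid}\ge c\kappa^2m^{-2b}\ge c\,(\tau^2/\Psi(\ell))^b.\qquad\square$$

### A.8. Proof of Corollary 1

Write each rate as $(\tau^2/\Phi(\ell))^b$, with $\Phi(x)=x\wedge J$ or $\Phi=\Psi$. In both cases $\Phi$ is nondecreasing, $\Phi(x)\le x$, and $\Phi(x)=x$ for $x\le1/4$.

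The ratio to the noise-free rate is $((e^\ell-1)/\Phi(\ell))^b$. It is bounded exactly when $\ell$ is bounded, which is item 1.

The ratio to the Gaussian rate is $(\ell/\Phi(\ell))^b$. For $\Phi(x)=x\wedge J$, it is bounded exactly when $\ell=O(J)$.

For $\Phi=\Psi$, suppose that $\ell\le K\Psi(\ell)$ with $K\ge1$. If $\ell\le J!$, then $\rho(\ell)\ge1/K$ and $\ell\le eJ!\,e^{-J/K}$. If $\ell>J!$, then $J\le K$ and $\ell\le KJ!$. In both cases $\ell\le eKJ!\,e^{-J/K}$. Conversely, if $\ell\le KJ!\,e^{-cJ}$ with $K\ge1$, the monotonicity properties of $\Psi$ give $\Psi(\ell)/\ell\ge(1\wedge c)/K$.

In these two conditions $\ell$ can be replaced by $\log N$, since $\ell/3\le\log N\le(b+1)(\ell+5\log J)$ for $N\ge2$. This proves items 2 and 3. Item 4 follows from Theorems 1 and 2 by letting $\ell\to\infty$. □
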